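\documentclass[reqno]{amsart}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\ub}[3]{\mathrm{ub}(#1,\,#2)_{#3}}
\newcommand{\ubpf}[3]{\mathrm{ub}_\#(#1,\,#2)_{#3}}
\newcommand*\dif{\mathop{}\!\mathrm{d}}

\title[A short proof of nonconvergence]{A short proof of nonconvergence for Lasserre's push-forward hierarchy of upper bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{polynomial optimization; sums of squares; push-forward measure; vanishing moments}
\subjclass{90C23, 90C22, 44A60}

\begin{document}

\begin{abstract}
Lasserre has proposed two sum-of-squares hierarchies of upper bounds on the minimum of a polynomial $f$. The first is built from a reference measure $\mu$, and the second, cheaper one from the push-forward of $\mu$ by $f$. Slot and Wiedmer (2024) showed that on $\R^n$, with $\mu$ proportional to $\exp(-\sum_i |x_i|^\alpha)\dif\x$, the second hierarchy can miss the minimum for every $\alpha>0$, and the first for every $\alpha<1$. Their argument rests on weighted Markov and Nikolskii inequalities and on a comparison of push-forward densities. We give a short, self-contained proof of both results, for the same polynomials, using one classical integral and one change of variables. In an appendix, we show that the push-forward bounds converge precisely when $\deg f\le 2\alpha$.
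\end{abstract}

\maketitle

\section{Introduction}
Let $f\in\R[\x]$ be a polynomial in $n$ variables which attains its minimum $\fmin$ on a closed set $\mathbf{X}\subseteq\R^n$. The mean of $f$ under any probability measure on $\mathbf X$ is at least $\fmin$. Lasserre~\cite{Las11} turns this into a hierarchy of semidefinite programs by fixing a measure $\mu$ with support $\mathbf X$ and finite moments, and searching over sum-of-squares densities of degree at most $2r$:
\begin{equation}\label{EQ:ub}
\ub{f}{\mu}{r}:=\inf_{\sigma\in\Sigma[\x]_{2r}}\left\{\int f\sigma\dif\mu \;:\; \int\sigma\dif\mu=1\right\}.
\end{equation}

\subsection*{Push-forward measures}
The matrices in this program have size $\binom{n+r}{r}$. In~\cite{Las20}, the size is brought down to $r+1$ by admitting only densities that are univariate sums of squares evaluated at $f$:
\begin{equation}\label{EQ:ubpf}
\ubpf{f}{\mu}{r}:=\inf_{s\in\Sigma[x]_{2r}}\left\{\int f\, s(f)\dif\mu \;:\; \int s(f)\dif\mu=1\right\}.
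\end{equation}
These \emph{push-forward bounds} depend only on the distribution of $f$ under $\mu$. Both sequences are nonincreasing in $r$. For the Lebesgue measure on a sufficiently regular compact set, both have error $O(\log^2 r/r^2)$, by a result of Slot and Laurent~\cite{SL21}.

\subsection*{The non-compact setting}
We work on $\mathbf X=\R^n$, with the following reference measures.
\begin{definition}
For $\alpha>0$, we write $\Gamma_\alpha$ for the probability measure $w_\alpha(\x)\dif\x$ on $\R^n$, where
\[
w_\alpha(\x):=C_\alpha\exp\Big(-\sum_{i=1}^n|x_i|^\alpha\Big)
\]
and $C_\alpha>0$ makes the total mass equal to one.
\end{definition}
Thus $\Gamma_2$ is Gaussian. For $\alpha<1$, the measure $\Gamma_\alpha$ is called \emph{log-superlinear (LSL)}. When $\alpha\ge1$, the standard bounds~\eqref{EQ:ub} converge to $\fmin$ for every $f$; see~\cite{Las11} and~\cite[Appendix~A]{SW24}. In the Gaussian case, Gribling, Klep and Kumar~\cite{GKK26} recently obtained the rate $O(1/r)$. Slot and Wiedmer~\cite{SW24} discovered that convergence can be lost in two ways: by taking $\alpha<1$, or by passing to the push-forward bounds.

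\subsection{Our contributions}
We give a new proof of the two theorems of Slot and Wiedmer. The first concerns the standard bounds.
\begin{theorem}[{\cite[Theorem 6]{SW24}}]\label{THM:one}
Let $n\ge1$, $\alpha\in(0,1)$ and $f(\x)=x_1^2$. Then
\[
\lim_{r\to\infty}\ub{f}{\Gamma_\alpha}{r}>0=\fmin.
\]
\end{theorem}
The second is their main result. For $\alpha=2$, it separates the two hierarchies under a Gaussian distribution in degree six.
\begin{theorem}[{No free lunch~\cite[Theorem 7]{SW24}}]\label{THM:two}
Let $n\ge1$, $\alpha>0$ and $f(\x)=x_1^2+x_1^{2\lceil\alpha\rceil+2}$. Then
\[
\lim_{r\to\infty}\ubpf{f}{\Gamma_\alpha}{r}>0=\fmin.
\]
\end{theorem}
The complete proofs are in Sections~\ref{SEC:one} and~\ref{SEC:two}. Beyond calculus, they use only the identity theorem for holomorphic functions. As a supplement, which these proofs do not need, Appendix~\ref{SEC:threshold} determines all polynomials for which the push-forward bounds converge.

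\subsection{High-level approach and related work}
To achieve an objective value near $0$, a density must put almost all its mass near $x_1=0$. We rule this out by writing down a bounded continuous function $h$ with $h(0)=1$, such that $h(x_1)$ has mean zero under \emph{every} feasible density, of any degree. For Theorem~\ref{THM:one}, this function is a cosine. For Theorem~\ref{THM:two}, it is obtained from such a cosine by the substitution $t=\pm\sqrt{f}$.

\medskip\noindent\textbf{The original proof.}
The argument of~\cite{SW24}, which is the only earlier proof we know of, starts from a degree-independent bound on the derivative of a polynomial in terms of its weighted $L_1$-norm. Bun and Steinke~\cite{BS15} derive that bound from the Markov and Nikolskii inequalities of Nevai and Totik~\cite{NT86,NT87}. Theorem~\ref{THM:one} follows by showing that a good density has a large derivative. Theorem~\ref{THM:two} is then reduced to Theorem~\ref{THM:one} by comparing two push-forward densities, separately near zero and in the tail. Our proof needs neither the polynomial inequalities nor the push-forward densities.

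\medskip\noindent\textbf{Functions with vanishing moments.}
Our ingredients come from the classical moment problem. Lemma~\ref{LEM:moments} is a well-known variant of an example of Stieltjes~\cite{Sti94}; see, e.g.,~\cite[Section~3.4]{Koe01}. Berg~\cite{Ber88} uses functions of this kind to show that high powers of a Gaussian are not determined by their moments. Dividing such a function by a density with heavier tails, as we do in Section~\ref{SEC:two}, is a standard way to construct so-called Stieltjes classes~\cite{ST05,Ost14}. It is also known that indeterminacy on $[0,\infty)$ keeps the zeros of the orthogonal polynomials away from the origin; see Chihara~\cite{Chi68}. As~\eqref{EQ:ubpf} is the smallest zero of such a polynomial~\cite{Las20}, this explains why the moment problem is relevant, but we use none of that theory. Our observation is that Stieltjes' function serves directly as a dual certificate for~\eqref{EQ:ub} and~\eqref{EQ:ubpf}.

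\subsection{Notations}
We use $\x=(x_1,\dots,x_n)$ for a point of $\R^n$, and $x,y,t$ for real variables. The sums of squares in $\R[\x]$ and $\R[x]$ are denoted by $\Sigma[\x]$ and $\Sigma[x]$, with a subscript bounding the degree. Complex powers are taken on the principal branch.

\section{A cosine certifies nonconvergence under LSL distributions}\label{SEC:one}
Both theorems rest on the two lemmas of this section. For $\beta\in(0,1)$, set
\[
\tau_\beta:=\tan(\pi\beta/2),\qquad \psi_\beta(t):=e^{-|t|^\beta}\cos\big(\tau_\beta|t|^\beta\big).
\]
\begin{lemma}[after Stieltjes]\label{LEM:moments}
We have $\int_\R p(t)\psi_\beta(t)\dif t=0$ for every polynomial $p$.
\end{lemma}
\begin{proof}
Since $\psi_\beta$ is even, it suffices to show that $\int_0^\infty t^{2k}\psi_\beta(t)\dif t=0$ for all integers $k\ge0$. For $\operatorname{Re}z>0$,
\[
\int_0^\infty t^{2k}e^{-zt^\beta}\dif t=z^{-(2k+1)/\beta}\int_0^\infty t^{2k}e^{-t^\beta}\dif t.
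\]
Indeed, this holds for real $z>0$ by rescaling $t$, and both sides are holomorphic in $z$. Take $z=1+i\tau_\beta$, which has argument $\pi\beta/2$. The right-hand side then has argument $-(2k+1)\pi/2$, so its real part is zero. The real part of the left-hand side is $\int_0^\infty t^{2k}\psi_\beta(t)\dif t$.
\end{proof}

\begin{lemma}\label{LEM:certificate}
Let $h:\R\to\R$ be bounded and continuous, with $h(0)=1$. There is an $\varepsilon>0$, depending only on $h$, such that for every probability measure $\nu$ on $\R^n$,
\[
\int h(x_1)\dif\nu(\x)=0\quad\Longrightarrow\quad\int x_1^2\dif\nu(\x)\ge\varepsilon.
\]
\end{lemma}
\begin{proof}
Choose $\rho>0$ with $h\ge\frac12$ on $[-\rho,\rho]$, and let $K:=(\frac12+\sup|h|)/\rho^2$. Then $Kx^2+h(x)\ge\frac12$ for all $x\in\R$. Integrating against $\nu$ gives the claim with $\varepsilon=1/(2K)$.
\end{proof}

Together, the lemmas give Theorem~\ref{THM:one} in the following form.
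\begin{proposition}\label{PROP:one}
Let $\alpha\in(0,1)$. There is an $\varepsilon>0$ such that $\ub{x_1^2}{\Gamma_\alpha}{r}\ge\varepsilon$ for all $r\in\N$.
\end{proposition}
\begin{proof}
Let $h(x):=\cos(\tau_\alpha|x|^\alpha)$, so that $h(x)e^{-|x|^\alpha}=\psi_\alpha(x)$. If $\sigma$ is feasible for~\eqref{EQ:ub}, then $\dif\nu:=\sigma\dif\Gamma_\alpha$ is a probability measure. Integrating over $x_1$ first, Lemma~\ref{LEM:moments} gives $\int h(x_1)\dif\nu=0$. Now apply Lemma~\ref{LEM:certificate}.
\end{proof}

\section{A substitution certifies nonconvergence of the push-forward bounds}\label{SEC:two}
In~\eqref{EQ:ubpf}, the function $h$ only has to be orthogonal to polynomials in $f$. This lets us apply Lemma~\ref{LEM:moments} in the variable $t=\pm\sqrt f$. Theorem~\ref{THM:two} is the case $d=\lceil\alpha\rceil+1$ of the next proposition.

\begin{proposition}\label{PROP:two}
Let $\alpha>0$, let $d>\max\{1,\alpha\}$ be an integer, and let $f(\x)=x_1^2+x_1^{2d}$. There is an $\varepsilon>0$ such that $\ubpf{f}{\Gamma_\alpha}{r}\ge\varepsilon$ for all $r\in\N$.
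\end{proposition}
\begin{proof}
Let $u(x):=x\sqrt{1+x^{2d-2}}$, so that $f(\x)=u(x_1)^2$. We have
\[
|u(x)|\ge|x|^d\qquad\text{and}\qquad u'(x)=\frac{1+d\,x^{2d-2}}{\sqrt{1+x^{2d-2}}}>0,
\]
so $u$ is a smooth increasing bijection of $\R$. Fix $\beta\in(\alpha/d,1)$ and define
\[
h(x):=e^{|x|^\alpha}\,\psi_\beta(u(x))\,u'(x).
\]
This function is continuous and $h(0)=1$. It is bounded, because $d\beta>\alpha$ gives
\[
|h(x)|\le\big(1+d\,x^{2d-2}\big)\,e^{|x|^\alpha-|x|^{d\beta}}\longrightarrow0\qquad(|x|\to\infty).
\]
Now let $s$ be feasible for~\eqref{EQ:ubpf}, so that $\dif\nu:=s(f)\dif\Gamma_\alpha$ is a probability measure. Substituting $t=u(x)$ and using Lemma~\ref{LEM:moments}, we get
\[
\int_\R h(x)\,s\big(u(x)^2\big)\,e^{-|x|^\alpha}\dif x=\int_\R s(t^2)\,\psi_\beta(t)\dif t=0.
\]
Hence $\int h(x_1)\dif\nu=0$, and Lemma~\ref{LEM:certificate} yields $\int f\dif\nu\ge\int x_1^2\dif\nu\ge\varepsilon$, where $\varepsilon>0$ depends only on $h$.
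\end{proof}

\section{Discussion}
In both theorems, a single pointwise inequality $Kx^2+h(x)\ge\frac12$ bounds all levels of the hierarchy at once, in every dimension. The proof also shows where the two hierarchies differ. Stieltjes' function decays like $\exp(-|t|^\beta)$ with $\beta<1$, which is too slow to be dominated by a Gaussian. The push-forward bounds permit the substitution $t=u(x)$, and this raises the exponent from $\beta$ to $d\beta$.

\subsection*{Extensions}
We record two further results.
\begin{itemize}
\item The gap is effective. In Proposition~\ref{PROP:one}, we have $\sup|h|=1$ and may take $\rho=(\pi/(3\tau_\alpha))^{1/\alpha}$, which gives
\[
\ub{x_1^2}{\Gamma_\alpha}{r}\ge\frac13\left(\frac{\pi}{3\tan(\pi\alpha/2)}\right)^{2/\alpha}\qquad(0<\alpha<1,\ r\in\N).
\]
\item Slot and Wiedmer~\cite[Section~4]{SW24} expect Theorem~\ref{THM:two} to hold without the quadratic term, and for a wider class of polynomials. Theorem~\ref{THM:threshold} below confirms this: only the degree matters. Under a Gaussian distribution, the push-forward bounds converge if and only if $\deg f\le4$.
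\end{itemize}

\appendix

\section{Extension to arbitrary polynomials}\label{SEC:threshold}
The result of this appendix goes beyond~\cite{SW24} and is not used in Sections~\ref{SEC:one} and~\ref{SEC:two}. For $\alpha=2$, its threshold agrees with the one found by Berg~\cite{Ber88} for the determinacy of absolute powers of a Gaussian.

\begin{theorem}\label{THM:threshold}
Let $\alpha>0$, and let $f\in\R[\x]$ attain its minimum on $\R^n$. Then $\lim_{r\to\infty}\ubpf{f}{\Gamma_\alpha}{r}=\fmin$ if and only if $\deg f\le2\alpha$.
\end{theorem}

To avoid assumptions on the minimizers of $f$, we bound a polynomial on $[0,1]$ by its values far away. Estimates of this type are classical in weighted approximation; see the survey~\cite{Lub07}.

\begin{lemma}\label{LEM:cauchy}
Let $\gamma\in(0,\frac12)$, $c:=\cos(\pi\gamma)>0$ and $T\ge2$. For every $s\in\R[x]$,
\[
\max_{[0,1]}|s|\le e^{T^\gamma}\int_T^\infty|s(y)|\,e^{-c(y-T)^\gamma}\dif y.
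\]
\end{lemma}
\begin{proof}
The function $F(z):=s(z)\exp(-(T-z)^\gamma)$ is holomorphic on $\mathbb C\setminus[T,\infty)$ and extends continuously to either side of the slit. It satisfies $|F(z)|\le|s(z)|\exp(-c|z-T|^\gamma)$. Apply Cauchy's formula at $t\in[0,1]$ on the slit disc $\{|z-T|<R\}\setminus[T,\infty)$, and let $R\to\infty$. The contribution of the circle tends to zero, and the two sides of the slit give
\[
|s(t)|\,e^{-T^\gamma}\le|F(t)|\le\frac1\pi\int_T^\infty\frac{|s(y)|\,e^{-c(y-T)^\gamma}}{y-t}\dif y.
\]
Since $y-t\ge1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:threshold}]
Adding a constant to $f$ shifts the bounds by that constant, so we assume $\fmin=0$. Write $D:=\deg f$.

\medskip\noindent\textbf{Nonconvergence for $D>2\alpha$.}
Fix $\gamma\in(\alpha/D,\frac12)$. As $f\ge0$, its homogeneous part of degree $D$ takes a value $a>0$ at some unit vector $\mathbf v$. Let $B$ be the closed unit ball of $\mathbf v^\perp$ (a single point if $n=1$). For $\mathbf b\in B$, the polynomial $q_{\mathbf b}(t):=f(\mathbf b+t\mathbf v)$ has leading term $at^D$, and its coefficients are bounded uniformly in $\mathbf b$. So there is a $t_0>0$ with $q_{\mathbf b}'>0$ on $[t_0,\infty)$ for all $\mathbf b\in B$. Put $T:=2+\max_{\mathbf b\in B}q_{\mathbf b}(t_0)$. Then $q_{\mathbf b}$ maps some interval $[t_{\mathbf b},\infty)\subseteq[t_0,\infty)$ bijectively onto $[T,\infty)$.

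As $t\to\infty$, uniformly in $\mathbf b$, we have
\[
(q_{\mathbf b}(t)-T)^\gamma\sim a^\gamma t^{D\gamma},\qquad q_{\mathbf b}'(t)=O(t^{D-1}),\qquad -\log w_\alpha(\mathbf b+t\mathbf v)=O(t^\alpha).
\]
Since $D\gamma>\alpha$, and $w_\alpha$ is bounded away from zero on compact sets, there is a constant $A$ such that
\[
e^{T^\gamma}q_{\mathbf b}'(t)\,e^{-c(q_{\mathbf b}(t)-T)^\gamma}\le A\,w_\alpha(\mathbf b+t\mathbf v)\qquad(\mathbf b\in B,\ t\ge t_{\mathbf b}).
\]
Let $s$ be feasible for~\eqref{EQ:ubpf}. Substitute $y=q_{\mathbf b}(t)$ in Lemma~\ref{LEM:cauchy}. As $q_{\mathbf b}\ge1$ on $[t_{\mathbf b},\infty)$ and $q_{\mathbf b}\ge0$ elsewhere, we obtain
\[
\max_{[0,1]}s\le A\int_\R q_{\mathbf b}(t)\,s(q_{\mathbf b}(t))\,w_\alpha(\mathbf b+t\mathbf v)\dif t.
\]
Averaging over $\mathbf b\in B$ gives $\max_{[0,1]}s\le A'\int f\,s(f)\dif\Gamma_\alpha$, with $A'$ independent of $s$. Finally, $s(f)\le\max_{[0,1]}s+f\,s(f)$ holds pointwise on $\R^n$, and so
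\[
1=\int s(f)\dif\Gamma_\alpha\le(A'+1)\int f\,s(f)\dif\Gamma_\alpha.
\]
Thus $\ubpf{f}{\Gamma_\alpha}{r}\ge1/(A'+1)$ for all $r$.

\medskip\noindent\textbf{Convergence for $D\le2\alpha$.}
Let $\nu$ be the distribution of $\pm\sqrt{f(\x)}$, where $\x\sim\Gamma_\alpha$ and the sign is uniform and independent of $\x$. Put $\dif\tilde\nu:=(1+t^2)\dif\nu$. Since $\sqrt{f(\x)}=O(1+\sum_i|x_i|^\alpha)$, we have $\int e^{\delta|t|}\dif\tilde\nu<\infty$ for some $\delta>0$. By a standard argument, polynomials are then dense in $L_2(\tilde\nu)$. Namely, if $\varphi\in L_2(\tilde\nu)$ is orthogonal to all of them, then the Fourier transform of $\varphi\dif\tilde\nu$ is holomorphic in a strip around $\R$ and vanishes to infinite order at $0$, whence $\varphi=0$.

Fix $\eta>0$, and take polynomials $p_k$ converging in $L_2(\tilde\nu)$ to the indicator function of $J:=[-\eta,\eta]$. As $\tilde\nu$ is symmetric, we may replace $p_k$ by its even part. Then $p_k(t)^2=s_k(t^2)$, where $s_k$ is the square of a polynomial. We have $\nu(J)>0$, because $\{f<\eta^2\}$ is open and nonempty. Therefore
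\[
\frac{\int f\,s_k(f)\dif\Gamma_\alpha}{\int s_k(f)\dif\Gamma_\alpha}=\frac{\int t^2p_k(t)^2\dif\nu}{\int p_k(t)^2\dif\nu}\longrightarrow\frac{\int_Jt^2\dif\nu}{\nu(J)}\le\eta^2\qquad(k\to\infty).
\]
After normalizing $s_k$, this shows that $\lim_{r\to\infty}\ubpf{f}{\Gamma_\alpha}{r}\le\eta^2$. Letting $\eta\to0$ finishes the proof.
\end{proof}

\end{document}
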